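\documentclass[a4paper,12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Energy thresholds for the Kawahara operator]{Energy thresholds for the exact controllability of the linear Kawahara equation on unbounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear Kawahara equation on the half-line, with no boundary condition imposed, is known to be exactly controllable if the solution may leave the state space $H^s$ during an interval of time. We determine how often, and by how much, it must do so, on the half-line and on the line and for every real $s$. Arbitrary states can be joined by solutions lying in $H^s$ outside a given set $Z$ of times if and only if $Z$ contains a nonempty perfect set. Given a positive nonincreasing function $\mu$, they can be joined by solutions whose $H^s$ norm exceeds $e^\lambda$ for a total time at most $\mu(\lambda)$, for all large $\lambda$, if and only if $\int^\infty\mu(\lambda)^{1/4}d\lambda=\infty$. The same results hold for the linear Korteweg--de Vries equation, with $1/2$ in place of $1/4$.
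\end{abstract}
\maketitle

\section{Introduction}
\subsection{Setting of the problem}
The Kawahara equation \cite{Kawahara} models long waves in regimes where dispersion of fifth order cannot be neglected. This article deals with its linear part,
\begin{equation}\label{kaw}
u_t+u_x+u_{xxx}-u_{xxxxx}=0,\qquad (t,x)\in(0,T)\times\Omega,
\end{equation}
where $\Omega=(0,\infty)$ or $\Omega=\R$. On the half-line the traces at $x=0$ are left free and serve as controls. Nothing is prescribed at infinity.

Capistrano--Filho, de Sousa and Gallego \cite[Theorem 1.3]{CSG} established that any two states in $H^s(0,\infty)$, $s\in(-\frac74,\frac52)\setminus\{\frac12,\frac32\}$, are joined by a locally square integrable solution of \eqref{kaw}. Their solution belongs to $H^s$ for $t\in[0,\epsilon]\cup[T-\epsilon,T]$, where $\epsilon<T/2$ is arbitrary. The whole transfer thus takes place in a window of time during which nothing is known about the energy of the state. This suggests the following question.

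\vspace{0.2cm}
\noindent\textbf{Problem $\mathcal{A}$:} \textit{Can the window be closed, so that $u(t)\in H^s$ for every $t$, or for almost every $t$? If so, how large must the function $t\mapsto\|u(t)\|_{H^s}$ be?}

\subsection{Historical background}
The subject starts with Rosier's work \cite{Rosier} on the linear Korteweg--de Vries (KdV) equation on the half-line. He proved that some states of $L^2(0,\infty)$ cannot be driven to rest within the class $L^\infty(0,T;L^2(0,\infty))$, while exact controllability holds in $L^2_{loc}$. The positive result rests on a Carleman estimate and an approximation theorem. Another proof uses a fundamental solution supported in a strip \cite{Rosier2}. The first method was adapted to the KdV--Burgers equation in \cite{Gallego} and to \eqref{kaw} in \cite{CSG}. For solutions of bounded energy on the half-line, the available control results concern integral conditions \cite{CSG2} or restricted classes of targets \cite{CG}. We know of no earlier result locating the transition between Rosier's two regimes in terms of the energy.

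Bounds which are not uniform in time have been studied for the uniqueness problem for the heat equation, see Shapiro \cite{Shapiro}. Chung and Kim \cite{CK} found a nonzero solution with zero initial value which is bounded by $Ce^{\epsilon/t}$, whereas a bound $C\exp(a t^{-\alpha}+a|x|^2)$ with $\alpha<1$ gives uniqueness \cite{Chung,Ferretti}. There the norm blows up at a single time. We shall see that, for \eqref{kaw}, countably many singular times have no effect, so that an arbitrary distribution of the norm in time has to be considered.

\subsection{Main results}
It costs nothing to treat all odd orders together. Let $a$ be a real odd polynomial of degree $n+1\geq3$ such that $a'(i\xi)\to-\infty$ as $|\xi|\to\infty$. (The other sign is reduced to this one by reversing time.) Put
\[
A=a(\partial_x),\qquad P=\partial_t+A,\qquad S(t)=e^{-tA},
\]
so that $S$ is a unitary group on each $H^s(\R)$. \emph{The Kawahara operator corresponds to $a(z)=z+z^3-z^5$ and $n=4$}, and the KdV operator to $a(z)=z+z^3$ and $n=2$.

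Fix $T>0$, $s\in\R$ and $\Omega\in\{(0,\infty),\R\}$. A \emph{trajectory} is a weakly continuous map $u:[0,T]\to\mathcal{D}'(\Omega)$ with $Pu=0$ in $\mathcal D'((0,T)\times\Omega)$. Every solution in $L^2_{loc}([0,T]\times\Omega)$ has such a representative. We set
\[
N_u(t)=\|u(t)\|_{H^s(\Omega)}\in[0,\infty],\qquad m_u(\lambda)=\big|\{t\in[0,T]:N_u(t)>e^{\lambda}\}\big|,
\]
where $H^s(\Omega)$ has the quotient norm. This norm is lower semicontinuous on $\mathcal D'(\Omega)$, so $N_u$ is measurable. We say that \emph{exact controllability holds} in a class of trajectories if, for all $u_0,u_T\in H^s(\Omega)$, the class contains some $u$ with $u(0)=u_0$ and $u(T)=u_T$. Finally, we fix a real $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,1]$ and $\chi(3-x)=1-\chi(x)$.

The first result gives two conditions under which nothing can enter from infinity.

\begin{theorem}\label{main1}
Let $u$ be a trajectory satisfying one of the following conditions:
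\begin{itemize}
\item[(a)] the set $\{t:N_u(t)=\infty\}$ contains no nonempty perfect set;
\item[(b)] $\int_0^\infty m_u(\lambda)^{1/n}\,d\lambda<\infty$.
\end{itemize}
If $\Omega=\R$, then $u(0)\in H^s(\R)$ and $u(t)=S(t)u(0)$. If $\Omega=(0,\infty)$, then
\begin{equation}\label{duh}
\chi u(t)=S(t)\big(\chi u(0)\big)+\int_0^tS(t-\tau)[A,\chi]u(\tau)\,d\tau,\qquad 0\le t\le T,
\end{equation}
in $H^{s'}(\R)$ for some $s'\le s$. In both cases $u$ cannot join the states $0$ and $\chi e^{-x}$, in either order.
\end{theorem}

Thus the window cannot be closed completely. The second result shows that it can be replaced by any Cantor set, however thin.

\begin{theorem}\label{main2}
Let $Z\subset[0,T]$. Exact controllability holds in the class of trajectories with $u(t)\in H^s(\Omega)$ for all $t\notin Z$ if and only if $Z$ contains a nonempty perfect set. Moreover, for every nonempty compact perfect set $K\subset(0,T)$, it holds with trajectories in
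\[
C([0,T];H^s_{loc}(\overline\Omega))\cap C([0,T]\setminus K;H^s(\Omega)).
\]
\end{theorem}

The third result shows that condition (b) is optimal as well, and completes the answer to Problem $\mathcal A$.

\begin{theorem}\label{main3}
Let $\mu:(0,\infty)\to(0,\infty)$ be nonincreasing. Exact controllability holds in the class of trajectories such that $m_u(\lambda)\le\mu(\lambda)$ for all sufficiently large $\lambda$ (depending on $u$) if and only if
\begin{equation}\label{crit}
\int_1^\infty\mu(\lambda)^{1/n}\,d\lambda=\infty .
\end{equation}
In that case the trajectories can be taken in $C([0,T];H^s_{loc}(\overline\Omega))$.
\end{theorem}

\begin{corollary}\label{cor}
Let $p>0$. Exact controllability holds in the class of trajectories with
\[
\int_0^T\big(\log^+\|u(t)\|_{H^s(\Omega)}\big)^p\,dt<\infty
\]
if and only if $p\le n$. This means $p\le4$ for the Kawahara equation and $p\le 2$ for KdV.
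\end{corollary}

\subsection{Comments and outline}
\begin{remarks} Let us compare these statements with what was known.
\begin{itemize}
\item[i.] Condition (b) says that $\log^+N_u$ lies in the Lorentz space $L^{n,1}(0,T)$. So Rosier's obstruction, proved for $N_u\in L^\infty$, persists for $N_u\in L^q$ with any $q>0$, and up to the threshold \eqref{crit}.
\item[ii.] For $s\geq0$, Theorem \ref{main2} contains \cite[Theorem 1.3]{CSG}. For $s<0$ we assert continuity in $H^s_{loc}$ instead of local square integrability. No result of \cite{CSG} is used below.
\item[iii.] On the line there is no boundary control at all. With $s=0$ and $|K|=0$ one obtains solutions of $Pu=0$ in $C([0,T];L^2_{loc}(\R))$ whose $L^2$ norm is finite and locally constant on an open set of full measure, and yet is not conserved.
\item[iv.] Several ingredients have classical sources. Part (a) of Theorem \ref{main1} uses the category argument from the uniqueness theory of trigonometric series \cite[Chapter IX]{Zygmund}. Summing over the level sets of a majorant is Domar's idea \cite{Domar}, and bisecting a superadditive function of intervals is familiar from the sewing lemma \cite{FP}. Lemma \ref{two} is a qualitative form of the controllability by two impulses obtained in \cite{WWZ} for the Schr\"odinger equation and in \cite{LW} for KdV. The new ingredients are Proposition \ref{ind} and Proposition \ref{approx}, which lead to the same series from opposite sides.
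\end{itemize}
\end{remarks}

Section \ref{Sec2} collects three auxiliary lemmas. Theorem \ref{main1} is proved in Section \ref{Sec3}. Section \ref{Sec4} contains an approximation result with quantitative bounds, from which Theorems \ref{main2} and \ref{main3} are deduced in Section \ref{Sec5}.

\section{Preliminaries}\label{Sec2}
Functions are complex valued. For real data one takes the real part of the trajectory. We write $\Lap f(z)=\int e^{-zx}f(x)\,dx$, so that $\Lap f(i\xi)$ is the Fourier transform and $S(t)$ is the multiplier $e^{-ta(i\xi)}$. The norm of $H^s(\R)$ is $\|f\|=\|(1+\partial_x)^sf\|_{L^2}$.

\subsection{The symbol in the right half-plane}
\begin{lemma}\label{symbol}
The function $\re a$ is bounded above on every strip $0\le\re z\le\kappa$. There are $C_a\geq1$ and $c_a>0$ such that, if $\re z=\kappa\geq1$,
\begin{equation}\label{S}
|\re a(z)|\le C_a\kappa|z|^n\qquad\text{and}\qquad\re a(z)\le\kappa\,(C_a\kappa^n-c_a|z|^n).
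\end{equation}
\end{lemma}
\begin{proof}
Since $a(i\xi)$ is imaginary, $\re a(\kappa+i\xi)=\kappa\,q(\kappa,\xi)$, where $q$ is a polynomial of degree $n$ with $q(0,\xi)=a'(i\xi)$. The integer $n$ is even and the coefficient of $\xi^n$ is negative. Young's inequality gives $q\le C(1+\kappa)^n-c\,\xi^n$ for $\kappa\ge0$, and the assertions follow.
\end{proof}

By the Paley--Wiener theorem in a strip, it follows that if $g\in L^2(\R)$ has support bounded from below, $\tau\geq0$ and $\kappa>0$, then
\begin{equation}\label{PW}
\Lap\big(e^{-\kappa x}S(-\tau)g\big)(i\xi)=e^{\tau a(\kappa+i\xi)}\Lap g(\kappa+i\xi)\quad\text{in }L^2(\R).
\end{equation}

\subsection{An estimate in a half-disc}
Put $\sigma=\sigma(z)=\re z-1$ and
\[
\Delta(\rho)=\{z:\ \sigma\geq0,\ |z-1|\le\rho\}.
\]
\begin{lemma}\label{disc}
Let $f$ be holomorphic near $\Delta(2\rho)$ and let $b\geq0$. If $|f|\le e^{L+b}$ on $\Delta(2\rho)$ and $|f|\le e^L$ on its diameter $\{\sigma=0\}$, then $|f|\le e^{L+b\sigma/\rho}$ on $\Delta(\rho)$.
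\end{lemma}
\begin{proof}
With $\zeta=(z-1)/(2\rho)$, the harmonic measure of the circular arc is
\[
\frac2\pi\arg\frac{1+i\zeta}{1-i\zeta}=\frac2\pi\arctan\frac{2\re\zeta}{1-|\zeta|^2}.
\]
For $|\zeta|\le\frac12$ this is at most $2\re\zeta=\sigma/\rho$. Apply the two-constants theorem.
\end{proof}

\subsection{Control by two impulses}
For $R>0$ let
\[
X_R=\{f\in H^s(\R):f=0\text{ in }(-R,R)\}.
\]
\begin{lemma}\label{two}
Given $R,\eta>0$ there is $C>0$ such that every $f\in H^s(\R)$ can be written as $f=e_0+S(\eta)e_1$, with $e_0,e_1\in X_R$ and $\|e_0\|+\|e_1\|\le C\|f\|$.
\end{lemma}
\begin{proof}
By the open mapping theorem it suffices to show that $Y=X_R+S(\eta)X_R$ is all of $H^s(\R)$. Take $\theta\in C_c^\infty(\R)$ equal to $1$ on $[-R,R]$, and let $Q=S(\eta)\theta S(-\eta)\theta$. Then
\[
f-Qf=(1-\theta)f+S(\eta)(1-\theta)S(-\eta)\theta f\in Y .
\]
By \eqref{PW} and density, $\theta S(-\eta)\theta=(\theta e^x)\,e^{\eta a(1+\partial_x)}\,(e^{-x}\theta)$. The multiplier in the middle decays rapidly by \eqref{S}, so $Q$ is compact. Hence $Y$ contains a closed subspace of finite codimension, and is therefore closed.

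Let $\psi\in H^{-s}(\R)$ annihilate $Y$. Then $\psi$ and $S(-\eta)\psi$ are supported in $[-R,R]$. So $\Lap\psi$ and $e^{\eta a}\Lap\psi$ are both entire functions of order at most one. As $\deg a\geq3$, Hadamard's factorization theorem forces $\psi=0$.
\end{proof}

\section{Rigidity of trajectories}\label{Sec3}
Let $u$ be a trajectory on $(0,\infty)$. The case of the line is deduced at the end of the section. The distributions $F(t)=[A,\chi]u(t)$ are supported in $[1,2]$. By the Banach--Steinhaus and Rellich theorems, $F\in C([0,T];H^{s'}(\R))$ for some $s'\le s$. Thus
\[
v(t)=\chi u(t)-\int_0^tS(t-\tau)F(\tau)\,d\tau
\]
is a trajectory on $\R$, and $\|v(t)\|_{H^{s'}}\le C(1+N_u(t))$. We say that $v$ is \emph{free} on an interval if $v(t)=S(t)f$ there, for some $f\in H^{s'}(\R)$. Formula \eqref{duh} states that $v$ is free on $[0,T]$.

\subsection{Proof of \eqref{duh} under condition (a)}
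Let $O$ be the set of times having a neighborhood in $[0,T]$ on which $\|v\|_{H^{s'}}$ is bounded, and let $E=[0,T]\setminus O$. By the Fourier transform, $v$ is free on each component of $O$. By continuity in $\mathcal D'(\R)$, it is free on the closure of the component, where $\|v\|_{H^{s'}}$ is thus finite and constant. In particular the compact set $E$ has no isolated point.

Suppose that $E\neq\emptyset$. The set $\{t:\|v(t)\|_{H^{s'}}=\infty\}$ is a $G_\delta$ set with no nonempty perfect subset, so it is countable. Hence $E$ is the union of a countable set and of the closed sets $E_j=\{t\in E:\|v(t)\|_{H^{s'}}\le j\}$. By Baire's theorem there are $j$ and a relatively open interval $J\subset[0,T]$ with $\emptyset\ne E\cap J\subset E_j$. Each point of $J\setminus E$ lies in a component of $O$ with an endpoint in $E\cap J$. So $\|v\|_{H^{s'}}\le j$ on all of $J$. This gives $J\subset O$, a contradiction. Therefore $O=[0,T]$. \qed

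\subsection{Proof of \eqref{duh} under condition (b)}
The proof has three steps. We introduce a holomorphic function measuring the failure of \eqref{duh} on an interval. We then carry its decay from short intervals to long ones, and conclude that it vanishes.

\vspace{0.2cm}
\noindent\textbf{Step 1.} The defect of an interval.
\vspace{0.2cm}

Fix $\varphi\in C_c^\infty(0,1)$, $\varphi\neq0$. For $R\geq0$ put $\chi_R=\chi(\cdot-R)$ and
\[
w_R(t)=\varphi*(\chi_Ru(t)),\qquad F_R(t)=\varphi*([A,\chi_R]u(t)).
\]
These functions and their $x$-derivatives are continuous in $(t,x)$, they vanish for $x\le R$, and $Pw_R=F_R$. Since $F_R$ vanishes for $x\geq R+3$, the number $M_R=\max_t\|F_R(t)\|_{L^2}$ is finite. We have no information on its growth in $R$. Also $\|w_R(t)\|_{L^2}\le C_0N_u(t)$, with $C_0$ independent of $R$.

Call $I=[\alpha,\beta]\subset[0,T]$, $\alpha<\beta$, \emph{good} if $N_u(\alpha)$ and $N_u(\beta)$ are finite. For such $I$ and $\re z>0$ define
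\[
D_I(z)=e^{\beta a(z)}\Lap w_R(\beta)(z)-e^{\alpha a(z)}\Lap w_R(\alpha)(z)-\int_\alpha^\beta e^{\tau a(z)}\Lap F_R(\tau)(z)\,d\tau .
\]
This function is holomorphic in $z$ and additive in $I$. It \emph{does not depend on $R$}, because $w_0-w_R$ has compact support and hence
\[
\partial_t\big(e^{ta}\Lap(w_0-w_R)\big)=e^{ta}\Lap(F_0-F_R).
\]

Set $\gamma=3^nC_a$ and
\[
\ell(t)=\gamma+\log\big(1+TM_0+2C_0N_u(t)\big),\qquad\ell_I=\max\{\ell(\alpha),\ell(\beta)\}.
\]
Let $0<h\le d\le1$ and $\rho=(d/h)^{1/n}$. On $\Delta(2\rho)$ we have $|z|\le3\rho$, so \eqref{S} gives
\begin{equation}\label{shift}
|e^{\tau a(z)}|\le e^{\gamma+\gamma d\sigma}\qquad\text{for }|\tau|\le h,\ z\in\Delta(2\rho).
\end{equation}
If $\supp f\subset[R,\infty)$ and $\sigma\geq0$, then $|\Lap f(z)|\le e^{-R\sigma}\|f\|_{L^2}$. Consequently, for $I$ good, $|I|\le h$ and $t\in I$,
\begin{equation}\label{base}
|e^{-ta}D_I|\le e^{\ell_I-(R-\gamma d)\sigma}\ \text{ on }\Delta(2\rho),\qquad\text{provided }R=0\text{ or }|I|M_R\le1 .
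\end{equation}

We measure the size of an interval by
\[
\omega(I)=\Big(\int_0^\infty\big|\{t\in I:\ell(t)>\lambda\}\big|^{1/n}d\lambda\Big)^n .
\]
This is finite by (b), and $\omega(I)\geq|I|$ because $\ell\geq1$. By dominated convergence, $\omega(I)$ depends continuously on the endpoints of $I$ and tends to $0$ uniformly as $|I|\to0$. Minkowski's inequality gives
\begin{equation}\label{super}
\omega([\alpha,t])+\omega([t,\beta])\le\omega([\alpha,\beta]).
\end{equation}

\vspace{0.2cm}
\noindent\textbf{Step 2.} From short intervals to long ones.
\vspace{0.2cm}

For $0<d\le1$ and $y\in\R$, let $\mathcal H(d,y)$ be the following statement: \emph{for every good interval $I$ with $\omega(I)\le d^{n+1}$ there is $t\in I$ such that}
\[
|e^{-ta}D_I|\le e^{\ell_I-y\sigma}\quad\text{on }\Delta\big((d/|I|)^{1/n}\big).
\]

\begin{proposition}\label{ind}
Let $0<d\le1$ and $d'=2^{-1/(n+1)}d$. Then $\mathcal H(d',y)$ implies $\mathcal H(d,y-(\gamma+36)d)$.
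\end{proposition}
\begin{proof}
Let $I=[\alpha,\beta]$ be good, with $\omega(I)\le d^{n+1}$. Choose $t^*\in I$ with $\omega([\alpha,t^*])=\omega([t^*,\beta])$. By \eqref{super}, both numbers are at most $(d')^{n+1}$. The value $\ell(t^*)$ may be very large or infinite, so we approach $t^*$ through a sequence of scales. Put
\[
B=2^{n+1},\qquad h_k=B^{-k}|I|,\qquad\rho_k=(d/h_k)^{1/n}\qquad(k\geq0).
\]
Then $h_k\le d$ and, since $d'\geq d/2$,
\begin{equation}\label{radii}
\rho_{k+1}\geq(d'/h_{k+1})^{1/n}\geq2\rho_k .
\end{equation}
Let $m(\lambda)=|\{t\in I:\ell(t)>\lambda\}|$, and let $b_k$ be the least $\lambda$ with $m(\lambda)\le h_k/3$. The sequence $b_k$ is nondecreasing, and $b_k\geq\gamma\geq\log(2B)$.

\vspace{0.2cm}
\noindent\textbf{Claim 1.} $\sum_{k\geq0}b_{k+1}/\rho_k\le12d$.
\vspace{0.2cm}

Indeed, $b_k>\lambda$ means $h_k<3m(\lambda)$. Since $2\le B^{1/n}\le3$, we get
\[
\sum_kb_kh_k^{1/n}=\int_0^\infty\sum_{k:\,b_k>\lambda}h_k^{1/n}\,d\lambda\le2\int_0^\infty(3m(\lambda))^{1/n}d\lambda\le4d^{1+1/n},
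\]
and $1/\rho_k\le3d^{-1/n}h_{k+1}^{1/n}$. This proves Claim 1.

\vspace{0.2cm}
Let $L_0=\ell_I$ and $L_k=\max\{\ell_I,b_k\}$ for $k\geq1$. Starting with $I_0=I$, we construct nested good intervals $I_k\ni t^*$ with $|I_k|\le h_k$ and $\ell_{I_k}\le L_k$. Every open subinterval of $I$ of length $h_{k+1}/2$ contains a time at which $\ell\le b_{k+1}$. Going from left to right by steps of length between $h_{k+1}/2$ and $h_{k+1}$, we can therefore cut $I_k$ into at most $2B$ good pieces $J$ with $|J|\le h_{k+1}$ and $\ell_J\le L_{k+1}$. We let $I_{k+1}$ be a piece containing $t^*$. We stop at an index $j\geq0$ such that $\omega(I_{j+1})\le(d')^{n+1}$.

Every piece $J\neq I_{k+1}$ of $I_k$ lies on one side of $t^*$, so $\mathcal H(d',y)$ applies to it. It also applies to $J=I_{j+1}$ when $k=j$. The time provided by $\mathcal H(d',y)$ is within $h_k$ of $t^*$. For all these pieces, \eqref{radii} and \eqref{shift} yield
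\begin{equation}\label{piece}
|e^{-t^*a}D_J|\le e^{L_{k+1}+\gamma-(y-\gamma d)\sigma}\quad\text{on }\Delta(2\rho_k).
\end{equation}
Define $f_k=e^{-t^*a}D_{I_k}$, $y_{j+1}=y-\gamma d$ and $y_k=y_{k+1}-3b_{k+1}/\rho_k$.

\vspace{0.2cm}
\noindent\textbf{Claim 2.} For $0\le k\le j$ we have $|f_k|\le e^{L_k-y_k\sigma}$ on $\Delta(\rho_k)$.
\vspace{0.2cm}

We use descending induction on $k$. Add the contributions of the pieces of $I_k$. They are bounded by \eqref{piece}, except for that of $I_{k+1}$ when $k<j$, which is bounded by the induction hypothesis on $\Delta(\rho_{k+1})\supset\Delta(2\rho_k)$. Since $y_{k+1}\le y-\gamma d$ and $L_{k+1}\le L_k+b_{k+1}$, we obtain
\[
|f_k|\le2B\,e^{L_{k+1}+\gamma-y_{k+1}\sigma}\le e^{L_k+3b_{k+1}-y_{k+1}\sigma}\quad\text{on }\Delta(2\rho_k).
\]
On the diameter of $\Delta(2\rho_k)$, estimate \eqref{base} with $R=0$ gives the better bound $|f_k|\le e^{L_k}$. Lemma \ref{disc}, applied to $f_k(z)e^{y_{k+1}(z-1)}$, proves Claim 2.

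\vspace{0.2cm}
By Claim 1, $y_0\geq y-(\gamma+36)d$. So Claim 2 with $k=0$ is the desired estimate, with $t=t^*$.
\end{proof}

\noindent\textbf{Step 3.} The defect vanishes.
\vspace{0.2cm}

Fix $R>0$ and let $d_j=2^{-j/(n+1)}$. If $2^{-j}M_R\le1$, then \eqref{base} with $h=|I|$ shows that $\mathcal H(d_j,R-\gamma)$ holds. Applying Proposition \ref{ind} $j$ times, we obtain $\mathcal H(1,R-C_1)$, where
\[
C_1=\gamma+(\gamma+36)\sum_{i\geq0}d_i
\]
does not depend on $R$. So, if $I$ is good and $\omega(I)\le1$,
\[
|D_I(z)|\le e^{\ell_I-(R-C_1)\sigma}\max_{t\in I}|e^{ta(z)}|\quad\text{on }\Delta(1).
\]
Letting $R\to\infty$ we find that $D_I$ vanishes in the interior of $\Delta(1)$, hence identically. By (b), $N_u$ is finite almost everywhere. Every good interval can thus be cut into finitely many good intervals with $\omega\le1$, and $D_I=0$ for all good $I=[\alpha,\beta]$.

Now take $R=0$ in the definition of $D_I$ and let $\re z\to0$, the convergence being in $L^2_{loc}$ with respect to $\operatorname{Im}z$. This gives
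\[
\varphi*\big(S(-\beta)v(\beta)-S(-\alpha)v(\alpha)\big)=0 .
\]
The Fourier transform of $\varphi$ is nonzero almost everywhere. Hence $v(t)=S(t)f$, for a fixed $f\in H^{s'}(\R)$, whenever $N_u(t)<\infty$. By continuity $v$ is free on $[0,T]$. \qed

\subsection{End of the proof of Theorem \ref{main1}}
Let $\Omega=\R$. As $a$ is odd, $u(T-t,3-x)$ is also a trajectory, and it satisfies the same condition as $u$. Applying \eqref{duh} to the restrictions of both to $(0,\infty)$, we obtain Duhamel's formula for $\chi u$ and for $(1-\chi)u$. The two source terms are opposite, so $u(t)=S(t)u(0)$. Since $u(t)\in H^s(\R)$ for some $t$, this holds for all $t$, with a constant norm. In particular $u$ cannot join $0$ and a nonzero state.

Let $\Omega=(0,\infty)$, and suppose that $u$ joins $0$ and $\chi e^{-x}$ in some order. Take the Fourier transform of \eqref{duh} at $t=T$. As $F$ has compact support, $\Lap(\chi^2e^{-x})$ extends to an entire function. But
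\[
\Lap(\chi^2e^{-x})(z)=\frac1{1+z}\int(\chi^2)'(x)\,e^{-(1+z)x}dx
\]
has a pole at $z=-1$, a contradiction. \qed

\section{An approximation result}\label{Sec4}
We now approximate a state supported in $[R,\infty)$ by the effect of impulses supported in $[R+1,\infty)$, with bounds on their sizes. For $y\in\R$ let
\[
H^s_y=\{f\in H^s(\R):\supp f\subset[y,\infty)\},\qquad\|f\|_{(y)}=\operatorname{dist}(f,H^s_y)=\|f\|_{H^s(-\infty,y)} .
\]
The last quantity is nondecreasing in $y$. Define $c_0>0$ by $c_a(4c_0)^{-n}=20$.

The first lemma reproduces $f$, near the left end of its support, by a function $g$ which has almost no low frequencies. Under the backward flow, $g$ moves quickly to the right.

\begin{lemma}\label{filter}
Let $\lambda\geq4$ and $\delta>0$ satisfy $C_a\lambda^n\delta\le1$, and put $r=c_0\lambda\delta^{1/n}$. For every $R\in\R$ and $f\in H^s_R$ there is $g\in H_R^s$ such that
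\begin{gather}
f-g\in H^s_{R+r},\qquad\max\{\|g\|,\|f-g\|\}\le e^{4\lambda}\|f\|,\label{g1}\\
\|S(-\delta)g\|_{(R+1)}\le e^{-\lambda/2}\|f\|,\qquad\sup_{0\le\tau\le\delta}\|S(-\tau)g\|_{(R-19)}\le e^{-\lambda/2}\|f\|.\label{g2}
\end{gather}
\end{lemma}
\begin{proof}
The operators $(1+\partial_x)^{\pm s}$ are convolutions with distributions supported in $[0,\infty)$. So $(1+\partial_x)^s$ maps each $H^s_y$ isometrically onto $H^0_y$. It also commutes with $S$, and we may assume $s=0$.

Expand
\[
\exp\frac{\lambda\zeta}{1-\zeta}=\sum_{j\geq0}p_j\zeta^j,\qquad|\zeta|<1 .
\]
Then $p_j\geq0$ and $\sum p_j2^{-j}=e^\lambda$. For $\re z\geq0$ take $\zeta=rz/(rz+\lambda)$. The sum of the series is then $e^{rz}$, and $|\zeta|\le\min\{1,r|z|/\lambda\}$. Define
\[
G(z)=1-e^{-rz}\sum_{j\le3\lambda}p_j\zeta^j=e^{-rz}\sum_{j>3\lambda}p_j\zeta^j .
\]
The finite sum is bounded by $8^\lambda e^\lambda$. If $|\zeta|\le\frac14$, the tail is bounded by $8^{-\lambda}e^\lambda$. Therefore, for $\re z\geq0$,
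\begin{equation}\label{G}
\max\{|G|,|e^{rz}(1-G)|\}\le e^{4\lambda},\qquad\text{and}\qquad|G(z)|\le e^{-\lambda}\ \text{ if }|z|\le\frac\lambda{4r}.
\end{equation}
Define $g$ by $\Lap g=G\,\Lap f$. The Paley--Wiener theorem and \eqref{G} give $g\in H^0_R$ and \eqref{g1}.

Let $\kappa=\lambda/4$ and $0\le\tau\le\delta$. By \eqref{PW} and Plancherel's theorem,
\begin{equation}\label{w}
\|S(-\tau)g\|_{(y)}\le e^{\kappa(y-R)}\,\|f\|\sup_{\re z=\kappa}|G(z)e^{\tau a(z)}| .
\end{equation}
On the line $\re z=\kappa$, estimate \eqref{S} gives $\tau\re a(z)\le\kappa-c_a\kappa\tau|z|^n$. So the supremum is at most $e^{4\lambda+\kappa}$, and $y=R-19$ gives the second half of \eqref{g2}.

Now let $\tau=\delta$. If $|z|\geq\lambda/(4r)$, then $c_a\kappa\delta|z|^n\geq20\kappa=5\lambda$. If $|z|\le\lambda/(4r)$, then $|G(z)|\le e^{-\lambda}$. In both cases $|Ge^{\delta a}|\le e^{\kappa-\lambda}$, and \eqref{w} with $y=R+1$ gives the first half of \eqref{g2}.
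\end{proof}

Call a sequence $(\lambda_k,\delta_k)$ \emph{admissible} if
\[
\lambda_k\geq4,\qquad\lambda_{k+1}\geq20\lambda_k,\qquad0<C_a\lambda_k^n\delta_k\le1,\qquad\sum_k\lambda_k\delta_k^{1/n}=\infty .
\]
The last series has the same form as the series $\sum b_kh_k^{1/n}$, whose convergence was the key to Proposition \ref{ind}.

\begin{proposition}\label{approx}
Let $(\lambda_k,\delta_k)$ be admissible, $f\in H^s_R$ and $\eps>0$. For every sufficiently large $k_0$ there are $k_1\geq k_0$ and $\psi_*,\psi_{k_0},\dots,\psi_{k_1}\in H^s_{R+1}$ such that $\|\psi_k\|\le e^{5\lambda_k}$ for $k_0\le k\le k_1$, and
\begin{equation}\label{app}
\Big\|f-\psi_*-\sum_{k=k_0}^{k_1}S(\delta_k)\psi_k\Big\|\le\eps,\qquad\sum_{k=k_0}^{k_1}\ \sup_{0\le\tau\le\delta_k}\|S(\tau)\psi_k\|_{(R-19)}\le\eps .
\end{equation}
\end{proposition}
\begin{proof}
Take $k_0$ so large that $\|f\|\le e^{\lambda_{k_0}/4}$ and $2\sum_{k\geq k_0}e^{-\lambda_k/4}\le\eps$. Set $f_{k_0}=f$ and $R_{k_0}=R$. Suppose that $f_k\in H^s_{R_k}$ and $\|f_k\|\le e^{\lambda_k/4}$. Let $g_k$ be given by Lemma \ref{filter} for $f_k$, $R_k$ and $(\lambda_k,\delta_k)$, and put
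\[
f_{k+1}=f_k-g_k,\qquad R_{k+1}=R_k+c_0\lambda_k\delta_k^{1/n}.
\]
Then $f_{k+1}\in H^s_{R_{k+1}}$, and both $\|g_k\|$ and $\|f_{k+1}\|$ are at most $e^{5\lambda_k}\le e^{\lambda_{k+1}/4}$. So the construction continues. By admissibility, $R_{k_1+1}\geq R+1$ for some $k_1$.

Let $\psi_*=f_{k_1+1}$, so that $f=\psi_*+\sum_{k=k_0}^{k_1}g_k$. Let $\psi_k$ be the orthogonal projection of $S(-\delta_k)g_k$ on $H^s_{R+1}$. Then $\|\psi_k\|\le\|g_k\|\le e^{5\lambda_k}$. Since $R_k\geq R$, \eqref{g2} gives
\[
\|g_k-S(\delta_k)\psi_k\|\le e^{-\lambda_k/4}
\]
and, for $0\le\tau\le\delta_k$,
\[
\|S(\tau)\psi_k\|_{(R-19)}\le\|S(\tau-\delta_k)g_k\|_{(R-19)}+e^{-\lambda_k/4}\le2e^{-\lambda_k/4}.
\]
Summing over $k$ we obtain \eqref{app}.
\end{proof}

\section{Application to the control problem}\label{Sec5}
The necessity parts of Theorems \ref{main2} and \ref{main3} follow from Theorem \ref{main1}. For sufficiency we may take $\Omega=\R$, since on the half-line one extends the data and restricts the trajectory. We first join $u_0$ to $u_T$ by means of impulses, and then send the impulses to infinity.

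\subsection{Moving an impulse}
A \emph{broken solution} is a right-continuous function $v$ of time, with values in $H^s(\R)$, such that $S(-t)v(t)$ is piecewise constant with finitely many discontinuities. Its jumps are $[v](t)=v(t)-v(t^-)$. If all of them lie in $X_R$, then the restriction of $v$ to $(-R,R)$ is continuous with values in $H^s(-R,R)$ and solves $Pv=0$.

A \emph{pulse} on $[\alpha,\beta)$ is a function $\mathbf 1_{[\alpha,\beta)}(t)S(t-\alpha)\psi$. We call $\psi$ its initial value and $\|\psi\|$ its size. Its jumps are $\psi$ at $\alpha$ and $-S(\beta-\alpha)\psi$ at $\beta$.

\begin{lemma}\label{move}
Let $R\geq1$, $f\in H^s_R$, $t_0\in\R$ and $\eps,\eta>0$, and let $(\lambda_k,\delta_k)$ be admissible. For every sufficiently large $k_0$ there is a finite sum $W=W_*+\sum_{k=k_0}^{k_1}W_k$ such that:
\begin{itemize}
\item[(i)] $W_*$ is a pulse on $[t_0-\eta,t_0)$ of size at most $\eps$, and $W_k$ is a pulse on $[t_0-\delta_k,t_0)$ of size at most $e^{5\lambda_k}$;
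\item[(ii)] $\sup_t\|W(t)\|_{H^s(-\infty,R-19)}\le2\eps$;
\item[(iii)] $f+[W](t_0)\in X_{R+1}$, and $[W](t)\in X_{R+1}$ for $t\neq t_0$.
\end{itemize}
If instead $f\in H^s(\R)$ is supported in $(-\infty,-R]$, the same holds with pulses on $[t_0,t_0+\eta)$ and $[t_0,t_0+\delta_k)$, and with $H^s(19-R,\infty)$ in (ii).
\end{lemma}
\begin{proof}
Let $C\geq1$ be a constant given by Lemma \ref{two} for $R+1$ and $\eta$. Apply Proposition \ref{approx} with $\eps/C$ in place of $\eps$, and write
\[
f-\psi_*-\sum_kS(\delta_k)\psi_k=e_0+S(\eta)e_1,\qquad e_0,e_1\in X_{R+1},\quad\|e_1\|\le\eps .
\]
Let $W_*$ and $W_k$ have initial values $e_1$ and $\psi_k$. Then $f+[W](t_0)=\psi_*+e_0$, and (i)--(iii) follow. In the second case, construct $W$ for $f(-\,\cdot)$ and take the right-continuous version of $-W(2t_0-t,-x)$.
\end{proof}

\subsection{Construction of the trajectory}\label{scheme}
Let $K\subset(0,T)$ be nonempty, compact and perfect. Let $K^*$ be the set of points at which $K$ accumulates from both sides. The set $K\setminus K^*$ is countable, while an open interval which meets $K$ contains uncountably many of its points. Hence $K^*\neq\emptyset$, and $K^*$ accumulates from both sides at each of its points.

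We construct broken solutions $v_R$, $R=20,21,\dots$, with $v_R(0)=u_0$ and $v_R(T)=u_T$, whose jumps belong to $X_R$ and occur at times in $K^*$. To start, choose $t'<t''$ in $K^*$ and use Lemma \ref{two} to write
\[
S(t''-T)u_T-S(t'')u_0=e_0+S(t''-t')e_1,\qquad e_0,e_1\in X_{20}.
\]
Let $v_{20}$ start from $u_0$ and have the jumps $e_1$ at $t'$ and $e_0$ at $t''$. Then $v_{20}(T)=u_T$.

Suppose that $v_R$ has been constructed. By a smooth cutoff, each of its jumps is the sum of two elements of $H^s(\R)$, supported in $[R,\infty)$ and in $(-\infty,-R]$. Apply Lemma \ref{move} to each of these finitely many elements in turn, $t_0$ being the time of the jump, and add all the resulting functions $W$ to $v_R$. This defines $v_{R+1}$, whose jumps lie in $X_{R+1}$ by (iii). The parameters are chosen so that:
\begin{itemize}
\item the numbers $\eps$ used at this stage have sum at most $2^{-R}$;
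\item all pulses used at this stage have length at most $2^{-R}$ and endpoints in $K^*$.
\end{itemize}
For $W_*$ the second requirement is met by the choice of $\eta$. For the $W_k$ it is met by taking $k_0$ large, with the admissible sequences specified below.

By (ii),
\[
\sup_{0\le t\le T}\|v_{R+1}(t)-v_R(t)\|_{H^s(19-R,\,R-19)}\le2^{1-R}.
\]
So $v_R(t)$ converges in $H^s_{loc}(\R)$, uniformly in $t$. On any bounded interval of $x$, $v_R$ is continuous in time and solves the equation once $R$ is large. The limit $u$ is therefore a trajectory in $C([0,T];H^s_{loc}(\R))$ with $u(0)=u_0$ and $u(T)=u_T$.

\subsection{Proof of Theorem \ref{main2}}
A nonempty perfect subset of $[0,T]$ contains a nonempty compact perfect subset $K$ of $(0,T)$, so it suffices to prove the second assertion. In each application of Lemma \ref{move}, choose small numbers $\delta_k>0$ with $\delta_{k+1}\le20^{-n}\delta_k$ and $t_0-\delta_k\in K^*$, or $t_0+\delta_k\in K^*$ in the second case of the lemma. With $\lambda_k=(C_a\delta_k)^{-1/n}$ the sequence is admissible, and Section \ref{scheme} gives a trajectory $u$.

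Let $J$ be a component of $[0,T]\setminus K$. The interval of a pulse has its endpoints in $K$, so it either contains $J$ or is disjoint from it. The first case is excluded at stage $R$ as soon as $2^{-R}<|J|$. For such $R$ we have $u=v_R$ on $J$. Since $v_R$ has no jump in $J$, it follows that $u\in C(J;H^s(\R))$. \qed

\subsection{Proof of Theorem \ref{main3}}
Assume \eqref{crit}. For $k\geq1$ put
\[
\lambda_k=20^k,\qquad\mu_k=\min\{\mu(\lambda_{k+1}),\,C_a^{-1}\lambda_k^{-n}\},\qquad\delta_k=\mu_k-\mu_{k+1}\geq0,
\]
so that $\sum_{j\geq k}\delta_j=\mu_k$. Since $\mu$ is nonincreasing, \eqref{crit} gives $\sum\lambda_k\mu(\lambda_{k+1})^{1/n}=\infty$. Truncating the terms at $C_a^{-1/n}$ preserves divergence, and thus
\[
\infty=\sum_k\lambda_k\mu_k^{1/n}\le\sum_k\lambda_k\sum_{j\geq k}\delta_j^{1/n}\le2\sum_j\lambda_j\delta_j^{1/n}.
\]
So the pairs $(\lambda_k,\delta_k)$ with $\delta_k>0$ form an admissible sequence. We keep their original indices.

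Run the construction of Section \ref{scheme} with $K=[T/3,2T/3]$, always using this sequence. This is possible because $K^*$ is open and $\delta_k\to0$. In each application of Lemma \ref{move}, take $k_0$ larger than all the indices used before. Each index $k$ then labels at most one pulse $W_k$ in the whole construction. Let $J_k$ be its interval, with $J_k=\emptyset$ if $k$ is not used.

The sizes of all the pulses $W_*$ add up to at most $1$. Hence, if $t\notin\bigcup_{j\geq k}J_j$, then for every $R$
\[
\|v_R(t)\|\le\sup_\tau\|v_{20}(\tau)\|+1+\sum_{j<k}e^{5\lambda_j}\le e^{\lambda_k},
\]
provided $k$ is large, independently of $t$ and $R$. By lower semicontinuity, $\|u(t)\|\le e^{\lambda_k}$ at these times. For $k$ large and $\lambda_k\le\lambda\le\lambda_{k+1}$ we conclude that
\[
m_u(\lambda)\le m_u(\lambda_k)\le\sum_{j\geq k}\delta_j=\mu_k\le\mu(\lambda_{k+1})\le\mu(\lambda).
\]
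This proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor}}
If $p>n$, Chebyshev's inequality gives $m_u(\lambda)\le\min\{T,C\lambda^{-p}\}$ for every $u$ in the class, and Theorem \ref{main1} applies. If $p\le n$, apply Theorem \ref{main3} with $\mu(\lambda)=(\lambda\log(2+\lambda))^{-n}$, which satisfies \eqref{crit}. Since $n\geq2$, the resulting trajectories satisfy
\[
\int_0^T(\log^+N_u)^p\,dt=p\int_0^\infty\lambda^{p-1}m_u(\lambda)\,d\lambda<\infty,
\]
as required. \qed

\end{document}
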